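# Almost optimal average-case consensus by first-order methods on every graph

Claude

*Autonomous unpublished manuscript*

## Abstract

After $t$ rounds of communication, the best linear unbiased estimate available to an agent is the average of the values within distance $t$. First-order consensus methods reach this limit on regular trees. On general graphs the known guarantees depend on the spectrum of the gossip matrix, and the Heavy Ball method can be polynomially slower even with the best weights. We show that this loss can be avoided within the class of first-order methods. Every connected graph with $n$ vertices has a symmetric gossip matrix for which gradient descent, with predetermined scalar step-sizes, matches the radius-$r$ average at every agent, up to a factor $3$ in mean squared error, after $r(\log n)^{O(\log\log n)}$ rounds. In particular, cyclic step-sizes give consensus in $D\,n^{o(1)}\log(1/\varepsilon)$ rounds, where $D$ is the diameter. On graphs of polynomial growth, a single matrix and a single step-size sequence serve all radii in $r^{1+o(1)}$ rounds, uniformly in $n$. The optimal average-case exponent is therefore the volume growth dimension, even where it exceeds the spectral dimension.

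## 1 Introduction

In the consensus problem, the agents of a connected network $G=(V,E)$ compute the mean of their initial values by exchanging messages with their neighbors. The basic algorithm is gossip,

$$x_{t}=x_{t-1}-h_tLx_{t-1}, \tag{1}$$

where $L$ is a fixed symmetric matrix supported on the edges and $h_t$ is a scalar shared by all agents. Each agent stores one value, and every round preserves the mean.

Gossip and its momentum variants are the usual communication routines of decentralized optimization. The standard guarantee is $O(\sqrt\chi\log(1/\varepsilon))$ rounds, where $\chi$ is the ratio of the extreme nonzero eigenvalues of $L$ [20, 6]. Locality alone only forces a number of rounds equal to the diameter $D$, which can be exponentially smaller than $\sqrt\chi$. This paper shows that iteration (1) can come within a subpolynomial factor of the locality bound on every graph, both in the average case and in the worst case.

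### 1.1 Average-case analysis and gaps in the spectrum

Average-case analysis measures a first-order method against the whole spectral distribution [17]. Nguyen, Rogozin and Gasnikov [15] applied it to consensus on random $k$-regular graphs. They obtained the optimal error $\Theta((k-1)^{-t})$, which is the inverse volume of a ball of radius $t$. The Heavy Ball method has the same rate, in line with its asymptotic optimality for spectra that fill an interval [21]. They asked what happens on other graphs, whether a disconnected spectrum allows a significantly better method, and whether that method is related to cyclic step-sizes [7].

Berthier, Bach and Gaillard [4] compared polynomial gossip with the ball average on general graphs. Their Jacobi iteration has error about $t^{-d_s}$, where $d_s$ is the spectral dimension. The ball average has error about $t^{-d}$, where $d\ge d_s$ is the volume growth dimension. The two exponents agree on lattices, but differ on many trees and fractals.

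One can also choose the weights. Minimizing $\chi$ is a convex problem [23], but its value is limited by vertex bottlenecks [16]. A matrix with few distinct eigenvalues gives finite-time consensus [19], and Apers and Sarlette [3] proposed tuning the weights to group the eigenvalues for quadratic filters. Consensus in $O(D)$ rounds is known with matrices that change from round to round [8], or with an enlarged state space [9]. To our knowledge, no bound close to $D$ was known on general graphs for polynomials in a single gossip matrix.

### 1.2 Contributions

- **An almost optimal method on every graph.** We construct weights and step-sizes for which (1) matches the radius-$r$ average in $r(\log n)^{O(\log\log n)}$ rounds. For $r=D$, repeating the step-sizes gives linear convergence to the mean. The step-sizes depend only on $n$ and $r$, and polylogarithmically many extra bits of precision suffice (Theorem 5.3).
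- **The optimal average-case exponent.** One matrix and one step-size sequence work for all agents and all radii at once (Theorem 5.4). On graphs of volume growth dimension $d$, the optimal first-order error for this matrix is $t^{-d+o(1)}$.
- **Separation from the Heavy Ball method.** On bounded-degree trees, the Heavy Ball method has error $\Omega(t^{-2})$ for every choice of weights, up to times of order $\sqrt n$ (Theorem 5.5). A disconnected spectrum can thus improve the convergence exponent by an arbitrarily large factor.

The construction uses several earlier ideas. The nesting of long and short steps follows the Big-Step-Little-Step method of Kelner et al. [10], which assumes a spectrum made of a few well-separated bands. Our main task is to produce a suitable spectrum on an arbitrary graph. For this we use weak couplings to prescribe eigenvalues, in the spirit of [5], together with heavy paths [22], repeated contraction [2] and clustering by random shifts [14, 13]. The self-similar spectrum of the Sierpiński gasket [18] suggested the approach.

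## 2 Consensus Problem

Let $G=(V,E)$ be a finite connected graph with $n$ vertices and diameter $D$, and let $B(v,r)$ be the ball of radius $r$ around $v$. Agent $v$ holds a number $x_0^{(v)}$ and seeks $\bar x_0=\frac1n\sum_u x_0^{(u)}$. Vector values are treated coordinatewise. We write $J=\frac1n\mathbf 1\mathbf 1^\top$. Logarithms are to base $2$, and $C$ and the constants in $O(\cdot)$ are absolute.

**Definition 1.** A *gossip matrix* on $G$ is a symmetric positive semi-definite matrix $L$ such that $\ker L=\operatorname{span}(\mathbf 1)$ and $L_{uv}=0$ for distinct non-adjacent $u,v$.

The *Laplacian* of edge weights $w_{uv}\ge0$ is defined by $x^\top Lx=\sum_{uv\in E}w_{uv}(x^{(u)}-x^{(v)})^2$. It is a gossip matrix whenever the edges of positive weight connect $V$. All matrices that we construct have this form. As in [23], the weights are chosen in advance with knowledge of the graph, and do not depend on $x_0$.

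## 3 Polynomial-Based Iterative Methods

An oblivious first-order method for $f(x)=\frac12x^\top Lx$ has iterates $x_t=P_t(L)x_0$. The *residual polynomial* $P_t$ has degree at most $t$ and satisfies $P_t(0)=1$.

### 3.1 Gradient Descent

Iteration (1) has $P_t(\lambda)=\prod_{s\le t}(1-h_s\lambda)$. Conversely, any residual polynomial with positive real roots is realized by (1), with the inverse roots as step-sizes.

### 3.2 Gradient Descent with Momentum

The Heavy Ball method with step-size $h$ and momentum $m\in(0,1)$, initialized as in [15], has

$$P_t(\lambda)=m^{t/2}\Big(\tfrac{2m}{1+m}T_t(y)+\tfrac{1-m}{1+m}U_t(y)\Big),\qquad y=y(\lambda)=\frac{1+m-h\lambda}{2\sqrt m}.$$

Here $T_t$ and $U_t$ are the Chebyshev polynomials. In the stable range $h\lambda_{\max}\le2(1+m)$ we have $|y(\lambda)|\le y(0)$ on $[0,\lambda_{\max}]$. Since $y(0)\ge1$, it follows that

$$|P_t(\lambda)|\le1\quad\text{for all }\lambda\in[0,\lambda_{\max}]. \tag{2}$$

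The Chebyshev method also satisfies (2). Our polynomials will be small at the relevant eigenvalues of $L$ and very large between them.

## 4 Framework for average-case analysis

**Assumption 1.** The values $x_0^{(v)}$ are uncorrelated, with a common mean $\theta$ and variance $1$.

The expected error of agent $v$ is

$$\mathcal E_v(t)=\mathbb E\,(x_t^{(v)}-\theta)^2=\|P_t(L)e_v\|^2 .$$

Its error with respect to the network mean is $\mathbb E(x_t^{(v)}-\bar x_0)^2=\mathcal E_v(t)-\frac1n$. Averaging over agents gives the usual spectral formula $\frac1n\sum_v\mathcal E_v(t)=\int P_t^2\,d\mu_L$, where $\mu_L$ is the empirical spectral distribution of $L$.

**Lemma 1** (see [4]). *For every gossip matrix and every oblivious first-order method, $\mathcal E_v(t)\ge1/|B(v,t)|$.*

*Proof.* The vector $P_t(L)e_v$ is supported in $B(v,t)$ and its entries sum to $1$. Apply the Cauchy–Schwarz inequality. ∎

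The same argument covers every linear unbiased algorithm, even with messages of unlimited size. The ball average attains the bound.

## 5 Almost optimal method for arbitrary graphs

### 5.1 Spectrum of the gossip matrix

We add edges in stages, giving each stage much smaller weights than the previous one. At the scale of the new edges, the components built so far behave like single vertices. Each stage creates new eigenvalues, which we confine to a set that does not depend on the graph.

Let $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq E$ be forests. The components of $(V,F_j)$ are the *clusters* of stage $j$. The *pattern* of such a cluster is the tree obtained by contracting the clusters of stage $j-1$ inside it.

**Definition 2.** A *plan* assigns to each stage $j$ a type and integers $\ell_j\ge2$ and $b_j\ge8\ell_j^2$, with $b_{j+1}\le8b_j$. The forests *follow* the plan if every cluster of stage $j$ has at most $2^{\ell_j}$ vertices and its pattern has the stated type. There are three types.

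- *Path type $R$*: a path with at most $R$ vertices. This is allowed only for $j=1$, with $2\le R\le2^{\ell_1}$.
- *Small type $S$*: any tree with at most $S$ vertices. Here $S\ge2$ and $b_j\ge8S^2\ell_j$.
- *Star type*: a star with any number of leaves.

A one-vertex pattern is always allowed.

Put $\beta_0=b_1$, $\beta_j=\beta_{j-1}+b_j$ and $\sigma_j=2^{-\beta_j}$. Then

$$\sigma_{j-1}^9\le\sigma_j\le\sigma_{j-1}/2. \tag{3}$$

**Theorem 5.1.** *For every plan there are residual polynomials $\phi_j$ with all roots in $[\sigma_j,1]$, whose degrees $s_j\ge1$ satisfy*

$$s_j\le2R\beta_j\ \text{ (path)},\qquad s_j\le3S\beta_j/b_j\ \text{ (small)},\qquad s_j\le6\ell_j\beta_j\ \text{ (star)},$$

*with the following property. If forests follow the plan, their edges can be weighted so that the Laplacians $L_j$ of $F_j$ satisfy:*

- **(S1)** $0\preceq L_j-L_{j-1}\preceq\frac12\sigma_{j-1}I$.
- **(S2)** *All weights in $F_j$ and all nonzero eigenvalues of $L_j$ are at least $2^{b_j/2}\sigma_j$.*
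- **(S3)** *If $\lambda\in(0,\sigma_{j-1})$ is an eigenvalue of $L_j$, then $|\phi_j|\le\sigma_j$ on $[\lambda,\lambda+\sigma_j]$.*

A star can have a condition number as large as its number of vertices. However, its weights can be chosen so that only one eigenvalue is responsible for this. We move that eigenvalue exactly onto a root of $\phi_j$, which is why star stages are cheap.

### 5.2 The method

Each root of $\phi_j$ gives a long step. This step amplifies the eigenvectors of the earlier stages, so we follow it by nine copies of the previous schedule.

> **Algorithm 1: Gossip with nested step-sizes**
>
> **Input:** a plan, a gossip matrix $L$, initial values $x_0$.
>
> **Initialize:** $\Sigma_0$ is the empty list.
>
> **For** $j=1,2,\dots$, let $z_1,\dots,z_{s_j}$ be the roots of $\phi_j$, with multiplicity, and set
> $$\Sigma_j=\big(\Sigma_{j-1}^9,\ z_1^{-1},\ \Sigma_{j-1}^9,\ \dots,\ z_{s_j}^{-1},\ \Sigma_{j-1}^9\big),$$
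> where $\Sigma^9$ denotes nine consecutive copies of $\Sigma$.
>
> **Run** (1) with these step-sizes.

Each $\Sigma_j$ is a prefix of the next, so the algorithm uses a single sequence of step-sizes. Let $t_j$ be the length of $\Sigma_j$ and $Q_j$ its residual polynomial. Then

$$Q_j=\phi_j\,Q_{j-1}^{9(s_j+1)},\qquad t_j+1\le18s_j(t_{j-1}+1). \tag{4}$$

**Theorem 5.2.** *Take the weights of Theorem 5.1, and let $L$ be a gossip matrix with $0\preceq L-L_j\preceq\sigma_jI$. If $C_j(v)$ is the cluster of stage $j$ containing $v$, then*

$$\mathcal E_v(t_j)\le\frac{3}{2|C_j(v)|}.$$

*If $F_j$ is a spanning tree, then also $\|Q_j(L)-J\|\le\sigma_j$.*

Theorems 5.1 and 5.2 are proved in Appendix A. They reduce the design of a fast method to the construction of large clusters with a cheap plan. That is done in Appendices B and C.

### 5.3 Expected errors

#### 5.3.1 Nested step-sizes

The first result treats a radius fixed in advance.

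**Theorem 5.3.** *For all integers $n\ge4$ and $r\ge1$ there are positive step-sizes $h_1,\dots,h_T$, with*

$$T\le r\,(\log n)^{C\log\log n},$$

*such that every connected graph on $n$ vertices has a gossip matrix $L$ with the following properties.*

1. *Iteration (1) satisfies $\mathcal E_v(T)\le3/|B(v,r)|$ for every agent $v$.*
2. *If $r\ge D$ and the step-sizes are repeated cyclically, then $\|x_{kT}-Jx_0\|\le n^{-8k}\|x_0-Jx_0\|$ for all $x_0$ and $k$.*
3. *The weights have $O(\log^3n)$ binary digits, and every product of consecutive factors $I-h_tL$ has norm at most $2^{C\log^5n}$.*

By Lemma 1, the first statement is optimal up to the factor $3$ and the overhead in time. The second is optimal up to the same overhead, because for $t<D$ the matrix $P_t(L)$ has a zero entry, and so $\|P_t(L)-J\|\ge1/n$. The third bounds the amplification of rounding errors.

For $r\ge D$, the nonzero eigenvalues of $I-P_T(L)$ lie in $[\frac12,\frac32]$. This matrix can replace the Chebyshev-accelerated gossip matrix in the decentralized optimization method of [20]. The factor $\sqrt\chi$ in its communication complexity then becomes $D\,n^{o(1)}$.

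The second result treats all radii at once. We say that $G$ has *growth exponent* $a$, where $a\ge2$ is an integer, if $|B(v,r)|\le(r+1)^a$ for all $v$ and $r$. Every graph with $n\ge4$ has growth exponent $\lceil\log n\rceil$.

**Theorem 5.4.** *For every $a\ge2$ there are an infinite sequence of positive step-sizes and times*

$$T(r)\le r\cdot2^{\,C\log^2a+C(\log r)^{2/3}\log(a\log r)},\qquad r=2,3,\dots,$$

*such that every connected graph with growth exponent $a$ has a gossip matrix for which iteration (1) satisfies*

$$\mathcal E_v(T(r))\le\frac3{|B(v,r)|}\qquad\text{for all }v\text{ and all }r\ge2 .$$

For fixed $a$ we have $T(r)\le r^{1+o(1)}$, and neither the step-sizes nor the times depend on $n$. Combining this with Lemma 1 gives the optimal exponent.

**Corollary 1.** *Suppose that $c_1r^d\le|B(v,r)|\le c_2r^d$ for all $v$ and $1\le r\le D$. Then $G$ has a gossip matrix with*

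$$\min_{\deg P\le t,\ P(0)=1}\int P^2\,d\mu_L=t^{-d+o(1)}\qquad(t\le D).$$

*The term $o(1)$ tends to zero as $t\to\infty$, at a rate depending only on $c_1,c_2,d$. No gossip matrix has a better exponent.*

#### 5.3.2 Heavy Ball method

**Theorem 5.5.** *Let $G$ be a tree of maximum degree $\Delta$, let $L$ be any gossip matrix on $G$, and let $P_t$ satisfy (2). If $t\ge1$ and $n\ge32\Delta t^2$, then*

$$\int P_t^2\,d\mu_L\ge\frac1{64\Delta t^2}\qquad\text{and}\qquad\|P_t(L)-J\|\ge\frac12 .$$

On the complete binary tree, the Heavy Ball and Chebyshev methods therefore need $\Omega(\sqrt n)$ rounds for every choice of weights. Algorithm 1 needs $(\log n)^{O(\log\log n)}$. There are also bounded-degree trees of arbitrarily large volume growth dimension $d$, such as the Vicsek trees. On them, the two average-case errors are $\Omega(t^{-2})$ and $t^{-d+o(1)}$.

## 6 Conclusions and Future Work

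When the weights may be chosen, the speed of first-order consensus is determined by distances and volumes, up to subpolynomial factors in time. Every graph carries a gossip matrix whose spectral gaps allow this speed, and gradient descent with cyclic step-sizes attains it without momentum.

We do not know whether the overhead $(\log n)^{O(\log\log n)}$ is necessary. It matters on graphs of exponential growth, where our bounds do not give a linear average-case rate. In particular, they do not settle the question of [15] for Erdős–Rényi graphs. The construction also needs a static, known graph and precisely tuned weights, and we make no claim about its practical performance. It would be interesting to know how much of the gain survives when the weights are computed locally or links fail.

# Supplementary Material

## A Derivation of the method

We write $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ for the eigenvalues of a symmetric matrix $M$. We repeatedly use Weyl's inequality: if $0\preceq M'-M\preceq\eta I$, then $0\le\lambda_i(M')-\lambda_i(M)\le\eta$.

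**Lemma 2.** *Let $M$ be the Laplacian of a tree with at most $N$ vertices and weights $w_1\ge\dots\ge w_p>0$. Then $w_i/N^2\le\lambda_i(M)\le Nw_i$ for $i\le p$.*

*Proof.* Write $M=ZWZ^\top$, where $Z$ is the signed incidence matrix and $W=\operatorname{diag}(w_i)$. The eigenvalues of $Z^\top Z$ are the nonzero eigenvalues of the unweighted Laplacian, so they lie in $[N^{-2},N]$. Hence

$$N^{-2}W\preceq W^{1/2}Z^\top ZW^{1/2}\preceq NW.$$

The eigenvalues of the middle matrix are the nonzero eigenvalues of $M$. ∎

### A.1 Proof of Theorem 5.1

We argue by induction on $j$, keeping the weights of $F_{j-1}$. Abbreviate $\sigma=\sigma_{j-1}$, $b=b_j$, $\beta=\beta_j$, $\ell=\ell_j$ and $N=2^\ell$. Then $\sigma_j=2^{-b}\sigma$, and the lower bound required in (S2) is $2^{-b/2}\sigma$.

Both $L_j$ and $L_{j-1}$ are block diagonal over the clusters of stage $j$, so we work inside one cluster. Suppose it has $e$ old edges and $p$ new ones. By induction, its old weights and its $e$ largest eigenvalues are at least $\sigma$. Call the remaining $p$ nonzero eigenvalues *new*. It suffices to check (S2) and (S3) for the new weights and eigenvalues, and we may assume $p\ge1$.

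**Path type.** Here $j=1$, so the cluster is a path in $G$. Give every edge the weight $\sigma/8$. The nonzero eigenvalues of an unweighted path with at most $R$ vertices lie in $[4/R^2,4]$. The new eigenvalues therefore lie in $[\sigma/(2R^2),\sigma/2]$. Since $R\le N$, this gives (S1) and (S2).

Let $\phi_j$ be the Chebyshev residual polynomial of the interval $[\sigma/(2R^2),\sigma]$ whose degree $s_j$ is the power of two in $[R\beta,2R\beta)$. On that interval,

$$|\phi_j|\le2\exp(-\sqrt2\,s_j/R)\le2^{-\beta}.$$

This proves (S3).

**Small type.** Put $z_i=\sigma N^{-4i}$ for $1\le i\le S$. Let the weight $w_i$ of the $i$-th new edge range over $[z_i/N,\,N^2z_i]$. Throughout this box,

$$\sigma N^{-2}\ge w_1\ge\dots\ge w_p.$$

Thus the new edges are the lightest in the cluster, and their Laplacian has norm at most $\sigma/N$. This gives (S1).

By Lemma 2, the $i$-th largest new eigenvalue $\nu_i$ lies in $[w_i/N^2,Nw_i]$. So the continuous function $\nu_i-z_i$ is nonpositive on the face $w_i=z_i/N$ and nonnegative on the face $w_i=N^2z_i$. The Poincaré–Miranda theorem states that under these sign conditions the $p$ functions have a common zero in the box. We choose such weights, so that $\nu_i=z_i$ for all $i\le p$. All new weights and eigenvalues are at least $\sigma N^{-5S}\ge2^{-b/2}\sigma$, which is (S2).

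Let $\psi(\lambda)=\prod_{i=1}^S(1-\lambda/z_i)$. On $[z_i,z_i+\sigma_j]$, the $i$-th factor has modulus at most $2^{-b}N^{4S}$, and every other factor has modulus at most $N^{4S}$. Hence $|\psi|\le2^{-b}N^{4S^2}\le2^{-b/2}$ there. The polynomial $\phi_j=\psi^{\lceil2\beta/b\rceil}$ satisfies (S3) and has degree at most $3S\beta/b$.

**Star type.** Let the central old cluster have $m_0$ vertices, and let the leaf clusters have $m_1,\dots,m_p$ vertices. Give the edge to leaf $i$ the weight $\alpha m_i$, where

$$u=\frac\sigma{16N},\qquad\alpha\in[u,4u].$$

Write $\alpha A$ for the Laplacian of the new edges. Since $\|A\|\le\operatorname{tr}A\le2N$, we have $\|\alpha A\|\le\sigma/2$. This is (S1).

Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each old cluster. If these constants are $y_0,\dots,y_p$, the Rayleigh quotient of $A$ equals

$$\frac{\sum_{i\ge1}m_i(y_i-y_0)^2}{\sum_{i\ge0}m_iy_i^2}.$$

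The compression of $A$ to the range of $\Pi$ has the eigenvalue $0$ on constants. It has the eigenvalue $1$, with multiplicity $p-1$, on the space where $y_0=0$ and $\sum_im_iy_i=0$. Computing the trace shows that its last eigenvalue is

$$\tau=(m_0+\dots+m_p)/m_0\in(1,N].$$

For $y=\Pi x$ and $z=x-y$ we have $x^\top Ax\ge\frac12y^\top Ay-z^\top Az$. Together with $L_{j-1}\succeq\sigma(I-\Pi)$, this gives

$$L_{j-1}+\alpha A\succeq\tfrac\alpha2\,\Pi A\Pi+\tfrac\sigma2(I-\Pi).$$

Since $\alpha\tau\le\sigma/4$, this bounds the $p+1$ smallest eigenvalues below by $\alpha/2$ times those of the compression. The min–max principle on the range of $\Pi$ bounds them above by $\alpha$ times those of the compression. Therefore $p-1$ new eigenvalues lie in $[\alpha/2,\alpha]$, and the largest one, $\nu(\alpha)$, lies in $[\alpha\tau/2,\alpha\tau]$.

In particular, $\nu(u)\le u\tau$ and $\nu(4u)\ge2u\tau$. By continuity, we can choose $\alpha$ so that $\nu(\alpha)=2^iu$ with $i=\lceil\log\tau\rceil$. All new eigenvalues then belong to

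$$[u/2,4u]\ \cup\ \{2^iu:\ 3\le i\le\ell\}.$$

The new weights are at least $u$, and $u/2\ge2^{-b/2}\sigma$. This gives (S2).

Let $\psi(\lambda)=\prod_{i=2}^\ell(1-\lambda/(2^iu))$, and note that $\sigma_j/u=2^{\ell+4-b}\le1$. On $[u/2,5u]$, the first factor has modulus at most $7/8$ and the others lie in $[0,1]$. On $[2^iu,2^iu+\sigma_j]$ with $i\ge3$, one factor has modulus at most $\sigma_j/u$ and the others have modulus at most $N$. So there $|\psi|\le2^{\ell^2+4-b}\le7/8$. Since $(7/8)^6<1/2$, the polynomial $\phi_j=\psi^{6\beta}$ satisfies (S3). Its degree is at most $6\ell\beta$.

In all three cases, $\phi_j$ depends only on the plan and has its roots in $[\sigma_j,1]$. ∎

### A.2 Proof of Theorem 5.2

By (S1), (3) and downward induction, $0\preceq L-L_k\preceq\sigma_kI$ for all $0\le k\le j$. In particular, $\|L\|\le1$. Since $L_k$ has rank $|F_k|$, Weyl's inequality gives

$$\lambda_i(L)\le\sigma_k\qquad\text{for }i>|F_k|. \tag{5}$$

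All roots of $Q_k$ are at least $\sigma_k$. Hence every linear factor of $Q_k$ takes values in $[0,1]$ at these eigenvalues.

We claim that, for all $k\le j$,

$$|Q_k(\lambda_i(L))|\le\sigma_k\qquad\text{for }i\le|F_k|. \tag{6}$$

The claim is empty for $k=0$. Assume it for $k-1$, and write $\lambda=\lambda_i(L)$.

If $i\le|F_{k-1}|$, use the bound $|\phi_k|\le\sigma_k^{-s_k}$ on $[0,1]$. By (3) and (4),

$$|Q_k(\lambda)|\le\sigma_k^{-s_k}\sigma_{k-1}^{9(s_k+1)}\le\sigma_k .$$

If $|F_{k-1}|<i\le|F_k|$, then $0<\lambda_i(L_k)\le\sigma_{k-1}/2$ and $0\le\lambda-\lambda_i(L_k)\le\sigma_k$. So $|\phi_k(\lambda)|\le\sigma_k$ by (S3), while $|Q_{k-1}(\lambda)|\le1$ by (5). This proves (6). When $F_j$ is a spanning tree, (6) is the second assertion of the theorem.

For the first assertion, let $\Pi$ be the projector onto $\ker L_j$. It averages over clusters, so $\|\Pi e_v\|^2=1/|C_j(v)|$. Let $\widetilde\Pi$ be the spectral projector of $L$ for the indices $i>|F_j|$. For $x$ in its range, (S2) and (5) give

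$$2^{b_j/2}\sigma_j\|(I-\Pi)x\|^2\le x^\top L_jx\le x^\top Lx\le\sigma_j\|x\|^2 .$$

Thus $\|\widetilde\Pi(I-\Pi)\|\le2^{-b_j/4}$. Using (5) and (6),

$$\|Q_j(L)e_v\|\le\sigma_j+\|\widetilde\Pi e_v\|\le|C_j(v)|^{-1/2}+2\cdot2^{-b_j/4}.$$

With $N=2^{\ell_j}\ge4$, we have $2^{-b_j/4}\le N^{-4}$ and $|C_j(v)|\le N$. The right-hand side is therefore at most $1.02\,|C_j(v)|^{-1/2}$. ∎

## B Graph partitions

We use the shifted Voronoi partitions of [14]. Let $H$ be a finite connected graph in which some vertices $c$, called centers, carry shifts $\delta_c$. Assign each vertex $y$ to the center that maximizes the score $\delta_c-\operatorname{dist}(y,c)$, breaking ties by a fixed order.

If $y$ is assigned to $c$, then so is every vertex on a shortest path from $y$ to $c$. Indeed, each step along that path raises the score of $c$ by $1$ and every other score by at most $1$. So each nonempty cell has a shortest-path spanning tree rooted at its center. We call the depth of this tree the *radius* of the cell.

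**Lemma 3.** *Let $\rho\ge1$ and $\ell\ge2$ be integers. Give the vertices of $H$ masses at least $1$, and suppose that every ball of radius $\rho$ has mass at most $2^\ell$. Then $H$ has a partition into cells of radius at most $4\rho\ell$ such that the cell of each vertex $y$ has more than half the mass of $B(y,\rho)$.*

*Proof.* Let $g(y)\in\{0,\dots,\ell\}$ be the integer part of the logarithm of the mass of $B(y,\rho)$. Scan the vertices in order of decreasing $g$. Make $y$ a center unless an earlier center $c$ satisfies

$$\operatorname{dist}(y,c)\le3\rho\,(g(c)-g(y))+2\rho.$$

Use the shifts $\delta_c=3\rho g(c)$.

Every vertex $y$ has a best score of at least $3\rho g(y)-2\rho$. Its center $c$ therefore satisfies $g(c)\ge g(y)$ and $\operatorname{dist}(y,c)\le3\rho\ell+2\rho\le4\rho\ell$.

Distinct centers satisfy $\operatorname{dist}(c,c')>|\delta_c-\delta_{c'}|+2\rho$. Hence at every point of $B(c,\rho)$ the score of $c$ is at least $\delta_c-\rho$, while the score of $c'$ is less than $\delta_c-\rho$. So the cell of $c$ contains $B(c,\rho)$. Its mass is at least $2^{g(c)}\ge2^{g(y)}$, which is more than half the mass of $B(y,\rho)$. ∎

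The next lemma is a local version of an estimate from [13]. As in [11], the Lovász local lemma removes the dependence on the size of the graph.

**Lemma 4.** *Let $K\ge1$ and $\ell\ge2$ be integers, and suppose that every ball of radius $8K\ell$ in $H$ has at most $N=2^\ell$ vertices. Then $H$ has a partition into cells of radius at most $3K\ell$ such that every ball of radius $K$ meets at most $15\ell$ cells.*

*Proof.* Make every vertex a center, with independent exponential shifts of mean $K$. Put $s=15\ell$. Let $A_v$ be the event that at least one of the following holds:

- $\delta_v>3K\ell$;
- among the scores $\delta_c-\operatorname{dist}(v,c)$ with $c\in B(v,4K\ell)$, more than $s$ lie within $2K$ of the largest.

The first alternative has probability $e^{-3\ell}\le N^{-3}$. For the second, condition on the value of the $(s+1)$-st largest score and on the set of the $s$ centers with larger scores. By the memoryless property, each of these $s$ scores exceeds that value by more than $2K$ with probability at least $e^{-2}$, independently. So the second alternative has probability at most $(1-e^{-2})^s\le N^{-3}$.

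The event $A_v$ is independent of the family of all $A_{v'}$ with $v'\notin B(v,8K\ell)$. The local lemma states that events of probability at most $p$, each independent of all but at most $N-1$ of the others, can be avoided simultaneously if $epN\le1$. This condition holds with $p=2N^{-3}$. Fix shifts for which no $A_v$ occurs.

Every vertex has a nonnegative best score, so all cells have radius at most $3K\ell$. Suppose the cell of $c$ meets $B(v,K)$. Then $c\in B(v,4K\ell)$, and by the triangle inequality its score at $v$ is within $2K$ of the largest. There are at most $s$ such centers. ∎

**Lemma 5.** *A rooted tree with at most $2^\ell$ vertices and depth less than $R$ can be contracted to a point as follows. First contract disjoint paths with at most $R$ vertices each. Then contract disjoint stars, $\lfloor\log\ell\rfloor+1$ times.*

*Proof.* Join every non-leaf vertex to a child with the largest subtree. These edges form the heavy paths of [22], and each path has at most $R$ vertices. Descending along any other edge at least halves the size of the subtree. So contracting the heavy paths leaves a tree of depth at most $\ell$.

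Now join every vertex of odd depth to its parent. This contracts disjoint stars and changes the depth from $h$ to $\lfloor h/2\rfloor$. After $\lfloor\log\ell\rfloor+1$ repetitions the depth is zero. ∎

## C Convergence rates

### C.1 Proof of Theorem 5.3

Put $\ell=\lceil\log n\rceil$, $R=\min(2^\ell,5r\ell)$ and $q=\lfloor\log\ell\rfloor+2$. The plan has one stage of path type $R$, followed by $q-1$ star stages. All stages have $\ell_j=\ell$ and $b_j=8\ell^2$. Then $\beta_q\le16\ell^3$, and (4) gives

$$T:=t_q\le36R\beta_q\,(108\,\ell\beta_q)^{q-1}\le r\,\ell^{O(\log\ell)}.$$

Apply Lemma 3 to $G$ with unit masses and $\rho=r$. Then apply Lemma 5 to the spanning tree of every cell. This produces forests that follow the plan and satisfy $|C_q(v)|>\frac12|B(v,r)|$.

Weight these forests by Theorem 5.1, and give the other edges of $G$ the weight $0$. Then raise every weight to the next strictly larger multiple of $\omega=2^{-\ell}\sigma_q$. The resulting Laplacian $L$ is a gossip matrix, its weights have $O(\ell^3)$ binary digits, and

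$$0\preceq L-L_q\preceq n\omega I\preceq\sigma_qI.$$

Statement 1 now follows from Theorem 5.2. If $r\ge D$, every cluster of stage $q$ has more than $n/2$ vertices, so $F_q$ is a spanning tree. Since $\sigma_q\le n^{-8}$, statement 2 follows as well.

It remains to bound the products in statement 3. Let $M_j\ge1$ be the largest modulus, at an eigenvalue of $L$, of a product of consecutive factors from $\Sigma_j$.

For $j=1$, order the roots recursively, as in [12, 1], according to the identity

$$T_{2m}-\cos\vartheta=2\big(T_m-\cos\tfrac\vartheta2\big)\big(T_m+\cos\tfrac\vartheta2\big).$$

Each dyadic block of factors then has the form $(T_m(y)-c)/(T_m(y_0)-c)$ with $|c|\le1$. Here $y=y(\lambda)$ maps the Chebyshev interval affinely onto $[-1,1]$, and $y_0=y(0)>1+R^{-2}$. Such a block has modulus at most $2R^2$ on that interval, and at most $1$ between $0$ and the interval. Any run of consecutive factors splits into $O(\log s_1)=O(\ell)$ dyadic blocks. Hence $\log M_1=O(\ell^2)$.

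For $j\ge2$, list the roots of $\phi_j=\psi^{6\beta_j}$ one copy of $\psi$ at a time. Consider a run in $\Sigma_j$ and an eigenvalue $\lambda_i(L)$.

- Suppose $i\le|F_{j-1}|$. The run contains at most two incomplete copies of $\Sigma_{j-1}$. Each of its long steps, except the last, is followed by nine complete copies, which compensate for it by (3) and (6). The product is at most $\sigma_j^{-1}M_{j-1}^2$.
- Suppose $i>|F_{j-1}|$. The factors from $\Sigma_{j-1}$ lie in $[0,1]$, and each complete copy of $\psi$ has modulus at most $1$. At most $2\ell$ factors remain, so the product is at most $\sigma_j^{-2\ell}$.

Thus $\log M_j\le2\log M_{j-1}+32\ell^4$. Since $2^q\le4\ell$, we obtain $\log M_q=O(\ell^5)$. A run that spans several periods has norm at most $M_q^2$, because $\|Q_q(L)\|\le1$. ∎

### C.2 Proof of Theorem 5.4

**The plan.** We group the stages into epochs $k=k_0,k_0+1,\dots$. Epoch $k$ uses the parameters

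$$K=2^{k^2},\qquad S=2^k,\qquad\ell=2ak^3,\qquad b=8^k.$$

It consists of $k+1$ stages of small type $S$, followed by $\lfloor\log\ell\rfloor+1$ star stages. Take $k_0=\lceil C_0\log a\rceil$, with an absolute constant $C_0$ so large that

$$1001\,\ell^3\le2^k\qquad\text{for all }k\ge k_0. \tag{7}$$

The conditions of Definition 2 then hold, and the plan depends only on $a$.

**The forests.** Define

$$r_k=\prod_{i=k_0}^k2^{i^2-i},\qquad\Delta_k=\prod_{i=k_0}^k2^{i^2+i}\le2^{2k^3}.$$

Let $H_k$ be the graph obtained from $G$ by contracting the clusters present after epoch $k$. The mass of a contracted vertex is the number of vertices of $G$ that it contains. We maintain two properties:

- **(a)** Every cluster has diameter less than $\Delta_k$ in $G$.
- **(b)** Vertices at distance at most $r_k$ in $G$ are at distance at most $2^k$ in $H_k$.

Both hold for $k=k_0-1$, when the clusters are single vertices.

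Consider epoch $k$, and write $H=H_{k-1}$. By (a), a set of diameter less than $KS$ in $H$ has diameter less than $KS\Delta_{k-1}=\Delta_k$ in $G$. By the growth assumption,

$$\text{every set of diameter less than }KS\text{ in }H\text{ has mass at most }\Delta_k^a\le2^\ell. \tag{8}$$

By (7), this applies to all balls of radius at most $500K\ell^3$ in $H$.

Apply Lemma 4 to $H$, and contract its cells to obtain a graph $H'$. Crossing one cell takes at most $6K\ell+1\le7K\ell$ steps in $H$. So by (8), balls of radius $15\ell$ in $H'$ have mass at most $2^\ell$.

Apply Lemma 3 to $H'$ with $\rho=15\ell$. We call its cells, viewed as subsets of $H$, *groups*. Each group has a spanning tree in $H$ of depth at most

$$(60\ell^2+1)\cdot7K\ell\le500K\ell^3.$$

In particular, each group has diameter less than $KS$ and mass at most $2^\ell$.

Contract these trees by Lemma 5, representing each edge of $H$ by one edge of $G$. The paths have at most $KS=S^{k+1}$ vertices. Repeatedly cutting them into consecutive segments of $S$ vertices, the last possibly shorter, contracts them in $k+1$ small stages. The star stages then complete the contraction. So the forests follow the plan, the new clusters are the groups, and (a) holds.

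Now let $u,v$ be at distance at most $r_k=2^{k^2-k}r_{k-1}$ in $G$. By (b) for epoch $k-1$, their distance in $H$ is at most $2^{k^2-k}2^{k-1}\le K$. A shortest path between them meets at most $15\ell$ cells of Lemma 4. Their distance in $H'$, and hence in $H_k$, is therefore at most $15\ell\le2^k$. This proves (b).

The same argument shows that the ball of radius $15\ell$ around $v$ in $H'$ contains $B(v,r_k)$. By Lemma 3,

$$\text{after epoch }k,\text{ the cluster of }v\text{ has more than }\tfrac12|B(v,r_k)|\text{ vertices.} \tag{9}$$

Once $r_k\ge D$, there is a single cluster and no more edges are added. Let $L$ be the Laplacian of the resulting spanning tree, with the weights of Theorem 5.1. By (S1) and (3), $0\preceq L-L_j\preceq\sigma_jI$ for every $j$. Theorem 5.2 and (9) give $\mathcal E_v\le3/|B(v,r_k)|$ at the end of every epoch $k$.

**The number of rounds.** Epoch $i$ has at most $3i$ stages, so $\beta_j\le5k\,8^k$ throughout epoch $k$. By (4), a small stage multiplies $t_j+1$ by at most $270k\,2^k$, and a star stage multiplies it by $2^{O(k)}$. The whole epoch multiplies it by at most

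$$2^{\,k^2+O(k\log(ak))}.$$

Given $r\ge2$, let $k\ge k_0$ be the first index with $r_k\ge r$, and let $T(r)$ be the time at which epoch $k$ ends. Put $p=k-k_0$. Since $r_{k-1}<r$ and $\log(ak)=O(k)$,

$$\log T(r)\le\log r+O(k^2)+O\big(pk\log(ak)\big).$$

Moreover, $pk^2=O(\log r_{k-1})=O(\log r)$, and $p\le k$. It follows that

$$pk=O\big((\log r)^{2/3}\big),\qquad k=O\big(\log a+(\log r)^{1/3}\big).$$

Substituting these estimates gives the stated bound on $T(r)$. ∎

### C.3 Proof of Theorem 5.5

Normalize $\lambda_{\max}=1$. A gossip matrix on a tree has the form $\sum_{uv\in E}w_{uv}(e_u-e_v)(e_u-e_v)^\top$. Testing it on the indicator of one side of an edge shows that $w_{uv}\ge0$. Each summand is therefore bounded by $L$, so $w_{uv}\le\frac12$.

Put $s=8t^2$. A subtree with $m>\Delta s$ vertices can be split along an edge into two subtrees with at least $s$ vertices each, because the largest branch at its centroid has between $(m-1)/\Delta$ and $m/2$ vertices. Repeating this splits $G$ into $p$ subtrees with sizes in $[s,\Delta s]$, where

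$$p\ge\frac n{\Delta s}\ge4 .$$

There are $p-1$ edges between these subtrees. So the compression of $L$ to the vectors that are constant on each subtree has trace at most $p/s$. At least $p/2$ of its eigenvalues are at most $2/s$. By the min–max principle, the same is true of $L$.

Markov's inequality states that a polynomial of degree at most $t$ bounded by $1$ on $[0,1]$ has derivative at most $2t^2$ in modulus there. By (2), it follows that $P_t\ge\frac12$ on $[0,2/s]$. Hence

$$\int P_t^2\,d\mu_L\ge\frac p{8n}\ge\frac1{64\Delta t^2}.$$

Since $p/2\ge2$, at least one of these eigenvalues is nonzero. This gives $\|P_t(L)-J\|\ge\frac12$. ∎
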